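# PENALTY METHODS FOR LIMIT VARIATIONAL INEQUALITIES WITHOUT COERCIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality in $\mathbb R^n$ is given only through approximations of unknown accuracy, which consist of convex constraints and continuous, locally uniformly bounded mappings. We construct a penalty method with finite stages whose limit points are solutions. It has limit points if and only if the problem defined by the outer limit of these mappings is solvable. No coercivity, monotonicity or potentiality is assumed, but in this generality the method includes exhaustive search. For gradient approximations, descent steps suffice under a boundary condition on the limit problem alone. These results require the constraint errors to vanish after multiplication by the penalty parameter, which is automatic under the hypotheses of Konnov's convergence theorem. We remove this requirement by revising the $l$-th iterate at most $N_l$ times, and prove that a deterministic method can do so if and only if $N_l\to\infty$.

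2020 *Mathematics Subject Classification.* 90C33, 65K15, 90C31.

*Key words and phrases.* Variational inequality, limit problems, penalty method, truncation, non-coercive problems, revision of iterates.

## 1. Preliminaries

Given a nonempty closed convex set $D\subseteq\mathbb R^n$ and a set-valued mapping $G$ on $D$, the *variational inequality* (VI) asks for a point $x^*\in D$ with
$$\exists g^*\in G(x^*),\quad \langle g^*,y-x^*\rangle\ge 0\quad\forall y\in D. \tag{1.1}$$
In a *limit* problem, $D$ and $G$ are hidden and one receives triples $(V_k,H_k,G_k)$, $k=1,2,\dots$, with no error bounds. The constraints $x\in V_k$, $H_k(x)\le \mathbf 0$ approximate $D$, and the single-valued mappings $G_k$ approximate $G$. The functional constraints are handled by the penalty
$$P_k(x)=\tfrac12\|[H_k(x)]_+\|^2,$$
where $[\cdot]_+$ is the coordinate-wise positive part.

Classical methods for such problems use monotonicity and tie their parameters to the errors; see e.g. [1]. The penalty schemes of [10, 11] and their vector versions [3, 4] rely on coercivity instead. Implementable two-level methods were given in [14] and by Konnov [13], whose Theorem 4.3 is the closest result to ours. It states that, for arbitrary penalty parameters $\tau_l\nearrow\infty$ and tolerances $\varepsilon_l\searrow0$, his method has finite stages, its iterates have limit points, and all these points solve (1.1). The hypotheses, recalled in Section 4, impose four restrictions:

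(i) every approximate problem is coercive, and so is the whole sequence of problems;

(ii) the mappings $G_k$ are gradients;

(iii) the $G_k$ converge in a sense that forces their limit to be single-valued;

(iv) every point of $D$ is a limit of exactly feasible points of the approximate problems.

The theory of consistent approximations [17, 18] covers set-valued limits and perturbed constraints. It describes limit points of approximate solutions when they exist. Under graphical convergence it also shows that *some* vanishing tolerances make every solution approachable; see [16, Theorem 5.37] and [18, Proposition 2.3]. Those tolerances depend on the unknown errors.

This paper treats all four restrictions. Theorem 4.2 removes (i)–(iii). Coercivity is replaced by solvability of the VI for the outer limit of the $G_k$, which is also necessary for the method to have limit points. For single-valued $G$ this is just solvability of (1.1). Under the hypotheses of [13] our method uses only descent steps, and the coercivity of the individual problems is not needed.

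Restriction (iv) is of a different nature. No deterministic method in the usual sense can dispense with it altogether, even for strongly monotone problems on $[0,1]$. It does disappear if earlier iterates may be revised as new data arrive (Theorem 5.1). A prescribed budget of $N_l$ revisions for the $l$-th iterate suffices exactly when $N_l\to\infty$ (Theorem 6.1). Theorem 6.2 determines which knowledge of error rates makes revisions unnecessary.

We make no complexity claims. Without potentiality, or without a boundary or level-set condition, our methods use a finite but exhaustive search.

Several tools are borrowed. The gap function and the descent direction are Konnov's [12, 13]. Expanding truncations are familiar from stochastic approximation [6]. Boundary conditions like (T) below come from existence theory [5], and (C4) is a form of gradient consistency [7]. Detecting convergence through Moreau envelopes is standard [16, Chapter 7]. Computation with finitely many changes of mind goes back to Gold [8] and Putnam [15], and our negative results are relatives of the Bakushinskii veto [2]; see [9] for a statistical way around that veto. The ingredients specific to this paper are the acceptance test (4.4) and the record rule (5.1).

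## 2. Auxiliary properties

We write $\|\cdot\|$ for the Euclidean norm, and $\pi_X$ and $d_X$ for the projection onto and the distance to a set $X$. The relations $x^*\in D$ and $\langle g^*,y-x^*\rangle\ge0$ for all $y\in D$ together are equivalent to
$$x^*=\pi_D(x^*-g^*). \tag{2.1}$$

Fix a dense sequence $\{a^i\}$ in $\mathbb R^n$. Then $\{\pi_X(a^i)\}$ is dense in every nonempty closed convex set $X$. Fix also any norm $|\cdot|$ and put $K_r=\{x:|x|\le r\}$. We often use the following fact: if a convex function attains its minimum over $X\cap K_r$ at a point $y$ with $|y|<r$, then $y$ minimizes it over $X$.

In this section and the next, $X$ is nonempty, closed and convex, $\tau>0$, the mapping $H:\mathbb R^n\to\mathbb R^m$ has convex components, and $P=\frac12\|[H]_+\|^2$. For $a\in\mathbb R^n$, let $p(a)$ be the minimizer over $X$ of
$$Q_a(y)=\tau P(y)+\tfrac12\|y-a\|^2 .$$
For $x\in X$ and $g\in\mathbb R^n$, the gap function of [13] is
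$$\varphi(x,g)=\max_{y\in X}\Big\{\langle g,x-y\rangle+\tau\langle[H(x)]_+,H(x)-H(y)\rangle-\tfrac12\|x-y\|^2\Big\}. \tag{2.2}$$
It is non-negative, and the maximizer is unique by strong concavity. Projections onto the simple sets and problems of the form (2.2) are the only subproblems that we solve exactly. If $|\cdot|$ is the maximum norm, truncation by $K_r$ preserves the separability exploited in [13, Example 4.2].

**Lemma 2.1.** *For $x\in X$ and $a=x-g$,*
$$\tfrac12\|x-p(a)\|^2\le Q_a(x)-Q_a(p(a))\le\varphi(x,g).$$

*Proof.* The first inequality follows from the strong convexity of $Q_a$. For $y\in X$ we have
$$Q_a(x)-Q_a(y)=\langle g,x-y\rangle+\tau[P(x)-P(y)]-\tfrac12\|x-y\|^2 .$$
The function $u\mapsto\frac12\|[u]_+\|^2$ is convex with gradient $[u]_+$. Hence $P(x)-P(y)\le\langle[H(x)]_+,H(x)-H(y)\rangle$, which gives the second inequality. □

## 3. Finite procedures for a stationary problem

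Let $F:X\to\mathbb R^n$ be continuous and $\eta>0$. We need a point $x\in X$ with
$$\varphi(x,F(x))\le\eta. \tag{3.1}$$
Denote by $y(x)$ the maximizer in (2.2) for $g=F(x)$. If $F$ is the gradient of a function $\sigma$ on $X$, we put $\mu=\sigma+\tau P$ and use a variant of the composite descent of [12, 13].

**Method (CD).** Start at any $x\in X$. While (3.1) fails, set $d=y(x)-x$, take the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with
$$\mu(x+\lambda d)\le\mu(x)-\tfrac{\lambda}{2}\varphi(x,F(x)),$$
and replace $x$ by $x+\lambda d$.

**Proposition 3.1.**

(i) *If $F$ is the gradient of $\sigma$ and $\mu$ has bounded level sets on $X$, then (CD) reaches (3.1) in finitely many steps without increasing $\mu$.*

(ii) *If $X$ is compact and $F$ is any continuous mapping, then some point $\pi_X(a^i)$ satisfies (3.1).*

*Proof.* (i) Let $\Lambda$ be the compact level set of the starting point. On $\Lambda$, the mappings $F$, $H$ and the subgradients of the components of $H$ are bounded. So there is a constant $C$ with
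$$0\le\varphi(x,F(x))\le C\|d\|-\tfrac12\|d\|^2\qquad\forall x\in\Lambda,$$
and the directions $d$ are bounded. The function $\frac12\|[u]_+\|^2$ is isotone and has a 1-Lipschitz gradient. Together with the convexity of $H$, this gives, for $\lambda\in(0,1]$,
$$P(x+\lambda d)\le P(x)+\lambda\langle[H(x)]_+,H(y(x))-H(x)\rangle+\tfrac{\lambda^2}{2}\|H(y(x))-H(x)\|^2 .$$
Since $F$ is uniformly continuous on compact subsets of $X$, it follows that
$$\mu(x+\lambda d)\le\mu(x)-\lambda\varphi(x,F(x))+o(\lambda)$$
uniformly in $x\in\Lambda$. Thus, while (3.1) fails, the step is at least some $\lambda_0>0$ and $\mu$ drops by at least $\lambda_0\eta/2$. This can happen only finitely often.

(ii) By compactness and uniqueness of the maximizer, $y(x)$ and $\varphi(x,F(x))$ are continuous on $X$. Brouwer's theorem gives a point with $y(x)=x$, at which $\varphi(x,F(x))=0$. The assertion follows by density. □

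## 4. Truncated penalty method and its convergence

Let $G^\infty(x)$ be the set of all limits of sequences $G_{k_s}(x^s)$ with $k_s\to\infty$ and $V_{k_s}\ni x^s\to x$. Our standing assumptions are as follows.

**(C1)** Each $V_k$ is nonempty, closed and convex, $H_k:\mathbb R^n\to\mathbb R^m$ has convex components, and $G_k:V_k\to\mathbb R^n$ is continuous.

**(C2)** If $k_s\to\infty$, $V_{k_s}\ni x^s\to x$ and $P_{k_s}(x^s)\to0$, then $x\in D$.

**(C3)** For each $w\in D$ there are $v^k\in V_k$ with $v^k\to w$ and $P_k(v^k)\to0$.

**(C4)** If $k_s\to\infty$ and the points $x^s\in V_{k_s}$ are bounded, then so are the vectors $G_{k_s}(x^s)$. Moreover, $G^\infty(x)\subseteq G(x)$ for $x\in D$.

For instance, (C2) and (C3) hold if $V_k\to V$ in the Kuratowski sense, $H_k\to H$ locally uniformly, and $D=\{x\in V:H(x)\le\mathbf 0\}$. No constraint qualification is involved.

Let $S$ be the solution set of (1.1), and let $S^\infty$ be the solution set with $G^\infty$ in place of $G$. Then $S^\infty\subseteq S$, with equality if $G^\infty=G$ on $D$. The latter always holds for single-valued $G$, because (C3) and (C4) make $G^\infty(x)$ nonempty on $D$.

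Fix arbitrary positive sequences $\varepsilon_l\searrow0$ and $\tau_l\nearrow\infty$, $l\ge1$, and put $\varepsilon_0=+\infty$. Stage $l$ will work with the data of some index $k_l\ge l$. We call $\{k_l\}$ *compatible* if
$$\forall w\in D\ \ \exists v^l\in V_{k_l}:\quad v^l\to w,\quad\tau_lP_{k_l}(v^l)\to0. \tag{4.1}$$
Under the hypotheses of [13], the choice $k_l=l$ is compatible for every $\{\tau_l\}$.

Define
$$e_{l,k}(a)=\min_{y\in V_k}\big\{\tau_lP_k(y)+\tfrac12\|y-a\|^2\big\},$$
with minimizer $p_{l,k}(a)$. Let $p^r_{l,k}(a)$ be the minimizer of the same function over $V_k\cap K_r$, when this set is nonempty. Run (CD) on $V_k$ from $\pi_{V_k}(a)$, with $H=H_k$, $\tau=\tau_l$, $F(y)=y-a$ and $\eta=\varepsilon_l^2/2$. By Proposition 3.1 and Lemma 2.1, finitely many steps give a point $\tilde p_{l,k}(a)\in V_k$, with objective value $\tilde e_{l,k}(a)$, such that
$$\|\tilde p_{l,k}(a)-p_{l,k}(a)\|\le\varepsilon_l,\qquad 0\le\tilde e_{l,k}(a)-e_{l,k}(a)\le\varepsilon_l^2/2. \tag{4.2}$$

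**Lemma 4.1.** *Let (C1) and (C2) hold, let $\{k_l\}$ be compatible, and let $b^l\to b$ along a subsequence. Then $p_{l,k_l}(b^l)\to\pi_D(b)$ along it. If $D\cap\operatorname{int}K_r\neq\emptyset$, then $V_{k_l}\cap K_r\ne\emptyset$ for large $l$, and $p^r_{l,k_l}(b^l)\to\pi_{D\cap K_r}(b)$ along the same subsequence.*

*Proof.* Let $K$ stand for $\mathbb R^n$ or $K_r$, and $p^l$ for the corresponding minimizer. Take $w\in D\cap\operatorname{int}K$ and $v^l$ from (4.1). For large $l$ we have $v^l\in K$, so
$$\tau_lP_{k_l}(p^l)+\tfrac12\|p^l-b^l\|^2\le\tau_lP_{k_l}(v^l)+\tfrac12\|v^l-b^l\|^2\to\tfrac12\|w-b\|^2 .$$
Hence $\{p^l\}$ is bounded and $P_{k_l}(p^l)\to0$. By (C2), each of its limit points $\bar p$ lies in $D\cap K$, and $\|\bar p-b\|\le\|w-b\|$. The admitted points $w$ are dense in $D\cap K$ by convexity. Thus $\bar p=\pi_{D\cap K}(b)$. □

The accuracy demanded of a new iterate will depend on how often its neighborhood has been visited. Given $z^1,\dots,z^{l-1}$, put
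$$\nu_l(x)=\#\{i<l:\|z^i-x\|\le1\}.$$
A *candidate* is a pair $(x,j)$ with $x\in V_j$. Its residual at stage $l$ is
$$\rho_l(x,j)=\|x-\tilde p_{l,k_l}(x-G_j(x))\|, \tag{4.3}$$
and it is *accepted* if
$$j\ge\nu_l(x)\quad\text{and}\quad\rho_l(x,j)\le2\varepsilon_{\nu_l(x)}. \tag{4.4}$$

**Method (TPM).** At stage $l=1,2,\dots$, carry out the following steps for $r=1,2,\dots$. As soon as a candidate $(x,j)$ is accepted, set $z^l=x$ and end the stage.

*Step 1.* If $X=V_{k_l}\cap K_r$ is nonempty, find $x^{l,r}\in X$ satisfying (3.1) for
$$F=G_{k_l},\quad H=H_{k_l},\quad\tau=\tau_l,\quad\eta=\varepsilon_l^2/2,$$
and test $(x^{l,r},k_l)$. Use (CD) if $G_{k_l}$ is given as a gradient, and Proposition 3.1(ii) or any other finite procedure otherwise.

*Step 2.* Test those candidates $(\pi_{V_j}(a^i),j)$, $1\le i,j\le l$, whose points lie in $K_r$.

This is the *full* version. The *basic* version omits Step 2. For it we use any one of the following conditions.

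**(T)** There is an integer $r$ with $D\cap\operatorname{int}K_r\ne\emptyset$ such that, for all $x\in D$ with $|x|=r$ and all $g\in G^\infty(x)$, some $y\in D$ satisfies $|y|<r$ and $\langle g,y-x\rangle\le0$.

**(T′)** Condition (T) holds with $\langle g,y-x\rangle<0$.

**(T″)** Each $G_k$ is the gradient of a function $f_k$. There is $f:D\to\mathbb R$ such that $f_{k_s}(x^s)\to f(x)$ whenever $k_s\to\infty$ and $V_{k_s}\ni x^s\to x\in D$. The set $\{x\in D:f(x)\le f(\pi_D(0))\}$ is bounded.

None of them restricts the growth of the approximations, and the method does not need to know $r$. When (T″) is invoked, Step 1 runs (CD) from $u^l=\tilde p_{l,k_l}(0)$ whenever $u^l\in K_r$. In all other cases the starting points are arbitrary.

**Theorem 4.2.** *Let (C1)–(C4) hold and let $\{k_l\}$ be compatible. Then:*

(i) *in both versions of (TPM), every stage is finite;*

(ii) *in both versions, every limit point of $\{z^l\}$ belongs to $S^\infty$ and so solves (1.1);*

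(iii) *in the full version, $\{z^l\}$ has limit points if and only if $S^\infty\neq\emptyset$;*

(iv) *under (T), $\{z^l\}$ has limit points in both versions;*

(v) *under (T′) or (T″), $\{z^l\}$ is bounded and $d_{S^\infty}(z^l)\to0$ in both versions.*

*Assertion (i) requires only (C1).*

*Proof.* (i) Each step is finite by Proposition 3.1. Put $g^{l,r}=G_{k_l}(x^{l,r})$ and $q^{l,r}=p^r_{l,k_l}(x^{l,r}-g^{l,r})$. Lemma 2.1 gives
$$\|x^{l,r}-q^{l,r}\|\le\varepsilon_l. \tag{4.5}$$
If $|q^{l,r}|<r$, then $q^{l,r}=p_{l,k_l}(x^{l,r}-g^{l,r})$, and (4.2) yields $\rho_l(x^{l,r},k_l)\le2\varepsilon_l$. Since $\nu_l<l\le k_l$, the candidate is then accepted. Therefore
$$(x^{l,r},k_l)\text{ is rejected}\ \Longrightarrow\ |q^{l,r}|=r. \tag{4.6}$$
If stage $l$ never ended, (4.5) and (4.6) would give $|x^{l,r}|\to\infty$ as $r\to\infty$. For large $r$ we would have $\nu_l(x^{l,r})=0$, and (4.4) would hold. This is a contradiction.

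(ii) Let $z^{l_s}\to\bar z$, and let $(z^{l_s},j_s)$ be the accepted candidates. All but finitely many $z^{l_s}$ lie within $1/2$ of $\bar z$, so $\nu_{l_s}(z^{l_s})\to\infty$. By (4.4), $j_s\to\infty$ and $\rho_{l_s}(z^{l_s},j_s)\to0$. By (C4) we may assume that $G_{j_s}(z^{l_s})\to\bar g\in G^\infty(\bar z)$. Lemma 4.1 and (4.2) give $\bar z=\pi_D(\bar z-\bar g)$. Hence $\bar z\in S^\infty$ by (2.1).

(iii) Necessity follows from (ii). For sufficiency, and for (iv), note that if $\{z^l\}$ has no limit points, then $|z^l|\to\infty$. In that case, for each $r$ there is an integer $\nu\ge1$ with
$$\nu_l(x)\le\nu\qquad\forall x\in K_r,\ \forall l. \tag{4.7}$$

Suppose this is so, although $x^*=\pi_D(x^*-g^*)$ for some $g^*\in G^\infty(x^*)$. Take an integer $r>|x^*|$ and the corresponding $\nu$. By the definition of $G^\infty$, there are $j\ge\nu$ and $x\in V_j$ with
$$|x|<r,\qquad\|x-\pi_D(x-G_j(x))\|<\varepsilon_\nu .$$
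Since $G_j$ is continuous, we may take $x=\pi_{V_j}(a^i)$ for some $i$. By Lemma 4.1 and (4.2), $\rho_l(x,j)<2\varepsilon_\nu$ for large $l$. By (4.7), the candidate $(x,j)$ then satisfies (4.4). So every sufficiently late stage ends at a radius at most $r$, and $z^l\in K_r$. This is a contradiction.

For the last two assertions we use a common observation. Let $D\cap\operatorname{int}K_r\neq\emptyset$, and suppose that $|z^l|>r$ for infinitely many $l$. For all large such $l$, the point $x^{l,r}$ is computed and rejected. By (C4), a subsequence of the pairs $(x^{l,r},g^{l,r})$ converges to some $(x,g)$. Lemma 4.1, (4.5) and (4.6) give
$$g\in G^\infty(x),\qquad x=\pi_{D\cap K_r}(x-g),\qquad|x|=r. \tag{4.8}$$
In particular, $x$ minimizes $\langle g,\cdot\rangle$ over $D\cap K_r$.

(iv) Suppose there are no limit points, and take $r$ from (T). Then (4.7) and (4.8) hold. The point $y$ from (T) also minimizes $\langle g,\cdot\rangle$ over $D\cap K_r$. As $|y|<r$, it minimizes this function over $D$, and so does $x$. Thus $x=\pi_D(x-g)$. By Lemma 4.1 and (4.2), $\rho_l(x^{l,r},k_l)\to0$ along the subsequence. By (4.7), these candidates are eventually accepted, a contradiction.

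(v) Under (T′), relation (4.8) is impossible, so $z^l\in K_r$ for all large $l$.

Under (T″), put $u=\pi_D(0)$ and choose an integer $r$ such that the level set in (T″) lies in $\operatorname{int}K_r$. Lemma 4.1 and (4.2) give $u^l\to u$. By (4.1) and (4.2),
$$\limsup_{l\to\infty}\big\{\tau_lP_{k_l}(u^l)+\tfrac12\|u^l\|^2\big\}\le\tfrac12\|u\|^2,$$
so $\tau_lP_{k_l}(u^l)\to0$. For large $l$, the descent at radius $r$ starts at $u^l$, whence
$$f_{k_l}(x^{l,r})\le f_{k_l}(u^l)+\tau_lP_{k_l}(u^l).$$
The point $x$ in (4.8) would then satisfy $f(x)\le f(u)$ and $|x|=r$, which is impossible. Hence $\{z^l\}$ is bounded. In both cases, (ii) now gives $d_{S^\infty}(z^l)\to0$. □

Recall that $G$ is *pseudomonotone* on $D$ if, for $x,x'\in D$, $g\in G(x)$ and $g'\in G(x')$, the inequality $\langle g',x-x'\rangle\ge0$ implies $\langle g,x-x'\rangle\ge0$.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, let $G$ be pseudomonotone on $D$. Then the basic version has limit points if and only if (1.1) is solvable.*

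*Proof.* If $x^*\in S$, then (T) holds with $y=x^*$ and any integer $r>|x^*|$. The converse is Theorem 4.2(ii). □

We now compare Theorem 4.2 with [13, Theorem 4.3]. There $D=V\cap W$ with $V,W$ closed and convex, and the hypotheses are these.

- **(B1)** The nonempty closed convex sets $V_k$ converge to $V$ in the Kuratowski sense.
- **(B2)** $G_k$ is the continuous gradient of $f_k$, and $G_k(y^k)$ converges to an element of $G(y)$ whenever $V_k\ni y^k\to y$.
- **(B3)** $H_k$ and $P_k$ are as above.
- **(B4)** If $V_{k_s}\ni x^s\to x$ and $\liminf P_{k_s}(x^s)=0$, then $x\in W$.
- **(B5)** Condition (C3) holds with $P_k(v^k)=0$ for large $k$.
- **(B6)** Each $f_k$ is coercive on $V_k$.
- **(B7)** There are $\alpha'>0$ and $\bar u\in D$ such that, whenever $u^k,v^k\in V_k$, $u^k\to\bar u$ and $\|v^k\|\to\infty$,
$$\liminf_{k\to\infty}\langle G_k(v^k),u^k-v^k\rangle/\|u^k-v^k\|\le-\alpha' .$$

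**Proposition 4.4.** *Conditions (B1)–(B5), even without the gradient requirement, imply (C1)–(C4). They make $G^\infty$ single-valued on $V$, and they make $k_l=l$ compatible for every $\{\tau_l\}$. Together with (B7), they imply (T′).*

*Proof.* Conditions (C1)–(C3) and compatibility are immediate. For $x\in V$, put $g(x)=\lim G_k(\pi_{V_k}(x))$. Let $k_s\to\infty$ and $V_{k_s}\ni x^s\to x$, so that $x\in V$. Pass to a subsequence for which $\{k_s\}$ is strictly increasing and omits infinitely many indices. Insert the points $\pi_{V_k}(x)$ at the omitted indices. Then (B2) gives $G_{k_s}(x^s)\to g(x)$. This proves (C4) and $G^\infty(x)=\{g(x)\}$.

Let (B7) hold. Suppose there are $w^j\in D\setminus\{\bar u\}$ with $\|w^j\|\to\infty$ and $\langle g(w^j),\bar u-w^j\rangle\ge0$. Put $u^k=\pi_{V_k}(\bar u)$. For fixed $j$, the quotient in (B7) at $v^k=\pi_{V_k}(w^j)$ has a non-negative limit. Choose $m_1<m_2<\cdots$ such that, for $k\ge m_j$, this quotient is at least $-1/j$ and $\|\pi_{V_k}(w^j)-w^j\|\le1$. The sequence defined by $v^k=\pi_{V_k}(w^j)$ for $m_j\le k<m_{j+1}$ violates (B7). Hence (T′) holds with $y=\bar u$ for all large $r$. □

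Thus, under the hypotheses of [13] with (B6) deleted, the basic version has finite stages and a bounded sequence of iterates whose limit points are solutions. It uses only descent steps, and its parameters are arbitrary. The untruncated penalized problems, whose solvability is derived from (B6) in [13], need not be solvable here.

**Example 4.5.** Let $D=V_k=\mathbb R$, $H_k=0$ and $k_l=l$.

(a) For $G_k(x)=x/\sqrt{x^2+k^{-2}}$, the mapping $G^\infty$ is the subdifferential of the absolute value. Condition (B2) fails, while (C4) and (T′) hold.

(b) For $G_k(x)=x-x^2/k$, both (B6) and (B7) fail, while (T′) holds.

(c) For $G_k(x)=x^2+1/k$, no approximate problem has a solution, and (T) fails. The full version still has the solution $0$ as its only limit point.

## 5. Penalty method with revisions and its convergence

It remains to find a compatible sequence from the data alone. We score the index $k$ for use at stage $l$ by
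$$E_l(k)=\sum_{i=1}^l2^{-i}\min\{1,\tilde e_{l,k}(a^i)\}\in[0,1).$$
The score does not involve $G_k$, and it is computed by finitely many steps of (CD).

**Method (RPM).** Fix a version of (TPM). At time $t=1,2,\dots$, receive $(V_t,H_t,G_t)$ and set $k(t,t)=t$. For $l<t$, set
$$k(l,t)=\begin{cases}t&\text{if }E_l(t)\le E_l(k(l,t-1))-1/l,\\ k(l,t-1)&\text{otherwise.}\end{cases} \tag{5.1}$$
Let $l'$ be the first $l<t$ whose index has changed, or $l'=t$ if there is none. Keep $z^{l,t}=z^{l,t-1}$ for $l<l'$. Compute $z^{l',t},\dots,z^{t,t}$ by stages $l',\dots,t$ of (TPM), with $k_l=k(l,t)$.

**Theorem 5.1.** *Let (C1)–(C4) hold, and let the positive sequences $\varepsilon_l\searrow0$ and $\tau_l\nearrow\infty$ be arbitrary. Then:*

(i) *Method (RPM) takes finitely many steps at each time $t$;*

(ii) *as $t$ grows, $z^{l,t}$ changes at most $l(l-1)/2$ times, and so has a final value $z^l$;*

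(iii) *the final values satisfy assertions (ii)–(v) of Theorem 4.2 and Corollary 4.3.*

*In particular, all limit points of $\{z^l\}$ solve (1.1), and in the full version such points exist if and only if $S^\infty\ne\emptyset$.*

*Proof.* Assertion (i) follows from Theorem 4.2(i). Each change of $k(l,\cdot)$ lowers a score in $[0,1)$ by at least $1/l$, so there are at most $l-1$ changes. Entry $l$ is recomputed only when one of $k(1,\cdot),\dots,k(l,\cdot)$ changes. This proves (ii).

Let $k_l\ge l$ be the final value of $k(l,\cdot)$. When entry $l$ is computed for the last time, its index and all earlier entries are final. So $\{z^l\}$ is a run of (TPM) with the indices $k_l$, and it suffices to prove that $\{k_l\}$ is compatible. Put
$$e_l=e_{l,k_l},\qquad\beta_{l,i}=\min\{1,e_l(a^i)\},\qquad\gamma_i=\min\{1,\tfrac12d_D(a^i)^2\}.$$

For fixed $l$, condition (C3) with $w=\pi_D(a)$ gives $\limsup_{t\to\infty}e_{l,t}(a)\le\frac12d_D(a)^2$. Since $k_l$ is final, $E_l(k_l)<E_l(t)+1/l$ for all $t>k_l$. Letting $t\to\infty$ and using (4.2), we obtain
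$$\sum_{i=1}^l2^{-i}\beta_{l,i}\le\sum_{i=1}^\infty2^{-i}\gamma_i+\frac{\varepsilon_l^2}{2}+\frac1l . \tag{5.2}$$

On the other hand,
$$\liminf_{l\to\infty}\beta_{l,i}\ge\gamma_i\qquad\forall i. \tag{5.3}$$
Indeed, along any subsequence on which $e_l(a^i)$ is bounded, the minimizers $p_{l,k_l}(a^i)$ are bounded and the values of $P_{k_l}$ at them tend to zero. By (C2), their limit points lie in $D$. So the lower limit of $e_l(a^i)$ is at least $\frac12d_D(a^i)^2$.

Fix $i$ and $N\ge i$. On the left of (5.2), drop the terms beyond the $N$-th, and apply (5.3) to all remaining terms except the $i$-th. This gives
$$2^{-i}\limsup_{l\to\infty}\beta_{l,i}\le2^{-i}\gamma_i+2^{-N}.$$
Letting $N\to\infty$, we conclude that $\beta_{l,i}\to\gamma_i$ for every $i$.

Now let $w\in D$ and $\|a^i-w\|<1$. Then $\gamma_i<1$, so $e_l(a^i)\to\frac12d_D(a^i)^2\le\frac12\|a^i-w\|^2$. The inequality $\frac12\|y-w\|^2\le\|y-a^i\|^2+\|a^i-w\|^2$ yields
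$$e_l(w)\le2e_l(a^i)+\|a^i-w\|^2 .$$
Hence $\limsup_l e_l(w)\le2\|a^i-w\|^2$. By density, $e_l(w)\to0$. Therefore the points $v^l=p_{l,k_l}(w)$ satisfy (4.1). □

The method does not signal when an entry has become final. However, the number of revisions can be made to grow arbitrarily slowly.

**Corollary 5.2.** *For any non-negative integers $N_l\to\infty$, there is a method satisfying Theorem 5.1 with $N_l$ in place of $l(l-1)/2$.*

*Proof.* Choose a non-decreasing surjection $b$ of the positive integers onto themselves that grows so slowly that $b(l)(b(l)-1)/2\le N_l$. Then $b(l)\le l$. Report $z^{b(l),t}$ in position $l$. Each final value is repeated a finite, positive number of times, which preserves all the assertions. □

Theorem 5.1 also gives an extension of the existence result [13, Corollary 4.4].

**Corollary 5.3.** *If (C1)–(C4) hold together with (T) or (T″), then (1.1) is solvable.*

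## 6. Necessity of revisions

Let $\mathcal H$ consist of the maxima of the zero function and finitely many functions $\delta(x-c)$, with $\delta>0$ and $c\in[0,1]$. We measure distances in $\mathcal H$ by the uniform norm $\|\cdot\|_\infty$ on $[0,1]$. For $H\in\mathcal H$, the set $\{x\in[0,1]:H(x)\le0\}$ is an interval $[0,c(H)]$.

Let $\mathcal F$ be the family of problems with
$$V_k=[0,1],\qquad G_k(x)=G(x)=x-2,\qquad\mathcal H\ni H_k\to H\in\mathcal H,\qquad D=[0,c(H)].$$
Each has the unique solution $c(H)$. Each satisfies (C1)–(C4), (T′), and all of (B1)–(B7) except possibly (B5).

A *revising method* is any deterministic rule that assigns points $z^{1,t},\dots,z^{t,t}\in[0,1]$ to each finite history $(H_1,\dots,H_t)$. It may use complete knowledge of these functions. It *solves* a problem if each entry $z^{l,t}$ is eventually constant in $t$ and the final values converge to the solution. An *ordinary method* is one that never changes an entry.

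**Theorem 6.1.** *Let $N_l$ be non-negative integers. There is a revising method that solves every problem in $\mathcal F$ with at most $N_l$ changes of entry $l$, for every $l$, if and only if $N_l\to\infty$. In particular, no ordinary method solves every problem in $\mathcal F$.*

*Proof.* Sufficiency follows from Corollary 5.2. For necessity, fix a method that solves all of $\mathcal F$ and an infinite set $L$ of positive integers. Choose $0=c_0<c_1<c_2<\cdots<1$ and pairwise disjoint open intervals $I_i\ni c_i$, $i\ge1$. We prove the following statement by induction on $N\ge0$.

*A(N).* Take any finite history, any $H\in\mathcal H$ with $c(H)\ge c_N$, any $\eta>0$ and any integer $l_0$. One can append finitely many members of $\mathcal H$, each within $\eta$ of $H$, so that some entry $l\in L$ with $l\ge l_0$ has been issued and has visited each of $I_1,\dots,I_N$.

For $N=0$, append sufficiently many copies of $H$. Assume A($N-1$), and put
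$$H'(x)=\max\{H(x),\tfrac\eta2(x-c_N)\}.$$
Then $\|H'-H\|_\infty\le\eta/2$ and $c(H')=c_N$. For $s=1,2,\dots$, extend the current history by A($N-1$). Use the function $H'$, the tolerance $2^{-s}\eta$, and an index bound exceeding both $l_0$ and the current length. This produces entries $l_1<l_2<\cdots$ in $L$, each of which has visited $I_1,\dots,I_{N-1}$. All appended functions lie within $\eta$ of $H$.

The resulting infinite sequence converges to $H'$, so it is a problem in $\mathcal F$ with solution $c_N$. Since the method solves it, the final value of some entry $l_s$ lies in $I_N$. Cut the sequence after the $s$-th extension is complete and this final value has been reached. This proves A($N$).

If $N_l\not\to\infty$, then $L=\{l:N_l\le M\}$ is infinite for some integer $M$. Apply A($M+2$) to the empty history and $H=0$, and continue with zero functions. On this problem, some entry $l\in L$ changes at least $M+1>N_l$ times. □

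An ordinary method must therefore rely on additional information. For information in the form of error rates, slow growth of the penalty parameter in (TPM) is already the best possible strategy.

**Theorem 6.2.** *Let $\mathcal R$ be a nonempty family of positive non-increasing sequences tending to zero. Let $\mathcal F(\mathcal R)$ consist of the problems in $\mathcal F$ for which some $\delta\in\mathcal R$ satisfies $\|H_k-H\|_\infty\le\delta_k$ for all large $k$. The following are equivalent:*

(a) *some ordinary method solves every problem in $\mathcal F(\mathcal R)$;*

(b) *there is a positive sequence $\tau_l\nearrow\infty$ with $\tau_l\delta_l^2\to0$ for all $\delta\in\mathcal R$;*

(c) *for some $\{\tau_l\}$, the basic version of (TPM) with $k_l=l$ solves every problem in $\mathcal F(\mathcal R)$.*

*Proof.* Under (b), relation (4.1) holds with $k_l=l$ and $v^l=w$, so Theorem 4.2 gives (c). Clearly (c) implies (a).

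Assume (a). We use data $H_t(x)=h_t[x]_+$ and construct times $0=T_0<T_1<\cdots$. Given $T_{j-1}$, consider the $2^{j-1}$ histories in which, for each $i<j$, the coefficient $h_t$ is constantly $0$ or constantly $1/i$ on $(T_{i-1},T_i]$. Continuing any of them by $h_t=1/j$ forever gives a problem in $\mathcal F(\mathcal R)$ with solution $0$. So the method issues $z^t<1/2$ at some time $t>T_{j-1}$. Pick one such time for each history, and let $T_j$ be the largest.

Suppose that $J=\{j:\delta_{T_j}\ge1/j\}$ is infinite for some $\delta\in\mathcal R$. On $(T_{j-1},T_j]$, set $h_t=1/j$ if $j\in J$, and $h_t=0$ otherwise. Then $h_t\le\delta_t$, so this is a problem in $\mathcal F(\mathcal R)$ with $H=0$ and solution $1$. But $z^t<1/2$ infinitely often, which contradicts (a).

Hence every $\delta\in\mathcal R$ satisfies $\delta_{T_j}<1/j$ for large $j$. Put $\tau_l=j$ for $T_j\le l<T_{j+1}$, and $\tau_l=1$ for $l<T_1$. For large $j$ we get $\tau_l\delta_l^2<1/j$ on the $j$-th block, which proves (b). □

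**Remark 6.3.** Under (T) alone, no deterministic method without revisions can guarantee bounded iterates in addition to assertions (ii) and (iv) of Theorem 4.2. Let $D=V_k=\mathbb R$ and $H_k=0$. In phase $j=1,2,\dots$, supply $G_k(x)=(x-j)/j^2$ until a new iterate exceeds $j-1$. Each phase ends, since otherwise the limit problem would satisfy (T) and have the unique solution $j$. The resulting data converge locally uniformly to $G=0$, which satisfies (T), and the iterates are unbounded.

## 7. Conclusions

For approximations satisfying (C1)–(C4) and a compatible index sequence, the full truncated penalty method has limit points exactly when the VI for $G^\infty$ is solvable, and all its limit points solve (1.1). For gradient approximations, descent alone suffices under a boundary or level-set condition on the limit problem. This covers the setting of [13] with arbitrary penalty and accuracy parameters, and it also covers solvable pseudomonotone limit problems.

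Compatibility can be obtained from the data by revising earlier iterates, and a prescribed revision budget is sufficient for this precisely when it tends to infinity. Complexity estimates, and replacements for exhaustive search on structured non-potential problems, remain to be investigated.
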